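# Sharp Limits of the Regret–Bias Trade-off at Fixed Bandit Instances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Chen and Lu showed that UCB algorithms with logarithmic regret leave a standardized sample-mean bias of order $1/\sqrt{\log T}$ at a fixed instance. We determine how far arbitrary algorithms can improve on this when their regret is at most $A$ times the Lai–Robbins bound. For $A=1$ and Gaussian rewards, the UCB bias of a suboptimal arm, with its constant, recurs at generic instances under every algorithm. For each $A>1$, any prescribed rate $e^{-o(T)}$ is attained by one algorithm at every instance, ties included, and no rate $e^{-cT}$ is attainable. The construction also covers arbitrary bounded rewards. Normal approximation is much more costly. Under every stable algorithm and at every Gaussian instance, the $Z$-statistic of a suboptimal arm is at Kolmogorov distance at least $T^{-(\sqrt A-1)^2/4-o(1)}$ from normal, and this exponent is sharp at each instance. Without stability, the bound holds with $9/25$ in place of $1/4$.

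## 1 Introduction

Experiments run by bandit algorithms are often analyzed with sample means and $Z$-tests. These tools presume a sample size chosen independently of the observations. A bandit algorithm violates that presumption, because it saves regret by abandoning arms that look poor.

Wang, Chen and Lu (2026) computed the resulting error for stable index algorithms, at a fixed instance as the horizon $T$ grows. Take unit-variance Gaussian rewards and the index $x+\sqrt{2\beta\log t/n}$ with $\beta>1$. The regret is asymptotically $\beta$ times the Lai–Robbins bound, and the $Z$-statistic of a suboptimal arm has mean asymptotic to $-1/\sqrt{2\beta\log T}$. Bias times the square root of regret therefore has a limit that tuning cannot change. This is their regret–bias trade-off (their Corollary 1). They also show that the $Z$-statistic of a tied-optimal arm misses the normal law by order $1/\sqrt{\log T}$.

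These results describe one family of algorithms, and they leave the following question.

*At a fixed instance, how small can the bias and the normal approximation error be under an arbitrary algorithm with the same regret?*

We answer in terms of the ratio $A$ between the regret and the Lai–Robbins bound.

### 1.1 Contributions

*A discontinuity at the Lai–Robbins constant.* When $A=1$, the formula of Wang, Chen and Lu for suboptimal arms holds for every algorithm, both on average over any interval of instances and along a subsequence at generic instances (Theorem 1). When $A>1$, a stable algorithm makes the bias at most $e^{-\varepsilon_TT}$ at every instance, for any prescribed $\varepsilon_T\to0$ (Theorem 2). This rate is optimal (Proposition 1).

*A sharp trade-off for inference.* The normal approximation error cannot be removed in the same way. For stable algorithms, its best polynomial exponent at a suboptimal arm is exactly $(\sqrt A-1)^2/4$ (Theorems 3 and 4). The lower bound holds at each instance and for all large horizons. At tied-optimal arms, the error can be reduced to $T^{-1/2+o(1)}$ for every $A>1$.

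*Two techniques.* The lower bound uses an identity that expresses the mean logarithm of an arm's sample size in two ways. One involves instances where the arm is better, and the other involves instances where it is worse. The construction uses two rare *audits*, which make the expected inverse sample sizes almost exactly constant near the true instance.

### 1.2 Other related work

Nie et al. (2018) and Shin et al. (2019) determine the sign of the bias under optimistic sampling. Woodroofe (1986, 1989) and Coad and Woodroofe (1998) derive bias and coverage expansions for sequential designs, valid after averaging over the parameter. The derivative formula in Lemma 2 comes from that literature, and Theorem 1(i) is an averaged statement of the same kind.

The closest work on reducing bias by design is Neel and Roth (2018). They use differential privacy to obtain bias $O(\epsilon)$ with a regret term of roughly $(\log T)/\epsilon$. Polynomially small bias thus costs polynomial regret in their guarantee. We know of no earlier algorithm with logarithmic regret and polynomially small bias at every instance.

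Han et al. (2024) and Halder et al. (2026) bound the normal approximation error from above for particular algorithms. Lower bounds for general algorithms concern estimation error (Simchi-Levi and Wang, 2023), interval length (Ma et al., 2026) and worst-case allocation variability (Chen and Lu, 2026). We know of no earlier lower bound on the approximation error that covers general algorithms at each fixed instance.

The construction borrows three ideas. Geometric batches appear in UCB2 (Auer et al., 2002), and nearly deterministic allocations are central to replicable bandits (Esfandiari et al., 2023; Deb and Banerjee, 2026). A slowly vanishing offset is the device behind Hodges's estimator (Le Cam, 1953). Cancelling an error through rare larger samples is the principle of Bernoulli factories (Keane and O'Brien, 1994) and randomized debiasing (Rhee and Glynn, 2015). Here the cancellation must be carried out through the allocation, since the estimator is fixed.

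### 1.3 Notation

We write $[K]=\{1,\dots,K\}$ and $f_T=\sqrt{2\log T}$. The norm $\|\cdot\|$ is the maximum norm, and $\Phi$ is the standard normal CDF. Limits are as $T\to\infty$, at a fixed instance unless uniformity is stated. A quantity is $T^{-\omega(1)}$ if it decays faster than every power of $T$.

## 2 The MAB model

There are $K\ge2$ arms. The $s$-th pull of arm $a$ reveals $X_{a,s}$. These rewards are i.i.d. with mean $\mu_a$ and variance $\sigma_a^2>0$, and they are independent across arms. Put $\Delta_a=\max_i\mu_i-\mu_a$ and $\mathcal O=\{a:\Delta_a=0\}$. We consider two classes of instances.

- In the *Gaussian class*, $X_{a,s}\sim\mathcal N(\mu_a,1)$ and $\mu\in\mathbb R^K$.
- In the *bounded class*, the reward distributions are arbitrary on $[-1,1]$.

An algorithm may use the horizon $T$ and an independent random seed, and it pulls each arm at least once. Its *allocation* is the vector $N=(N_1,\dots,N_K)$ of final pull counts. Let $\bar X_a(n)$ be the mean of the first $n$ rewards of arm $a$, and let $S_a(n)=n(\bar X_a(n)-\mu_a)$. We study
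$$
\mathrm{Bias}_{a,T}=\mathbb E\frac{S_a(N_a)}{N_a},\qquad
Z_{a,T}=\frac{S_a(N_a)}{\sigma_a\sqrt{N_a}},\qquad
D_{a,T}=\sup_z\big|\mathbb P(Z_{a,T}\le z)-\Phi(z)\big|.
$$

**Definition 1.** An algorithm has *regret factor* $A\ge1$ if, for every arm $a$,
$$
\limsup_T \mathbb E N_a/f_T^2\le A/\Delta_a^2\quad\text{at every instance with }\Delta_a>0,\tag{1}
$$
$$
\sup\{\mathbb E N_a:\text{instances with }\Delta_a\ge d\}=O(\log T)\quad\text{for every }d>0.\tag{2}
$$
It is *stable* if, at every instance, each $N_a$ divided by a suitable deterministic sequence tends to one in probability.

In the Gaussian class, (1) with $A=1$ is asymptotic optimality in the sense of Lai and Robbins (1985). Condition (2) follows from the usual finite-time bounds. For example, the UCB algorithm in Lattimore and Szepesvári (2020, Chapter 8) has regret factor one.

## 3 Staircase Algorithms

Bias measures how fast expected inverse sample sizes change with an arm's mean (Lemma 2). We therefore make sample sizes approximately step functions of the gaps.

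Fix $A>1$ and a nonnegative sequence $\varepsilon_T\to0$. A *grid* is a strictly decreasing sequence $(\theta_k)_{k\in\mathbb Z}$ running from $\infty$ to $0$, with $\inf_k\sqrt A\,\theta_k/\theta_{k-1}>1$. Each arm has its own grid, and we suppress the arm in the notation. Let $b>1$ be the smallest of the $K$ infima.

Choose $\delta=\delta_T\to0$ so slowly that $\delta\ge\max\{\varepsilon_T^{1/4},1/\log\log T\}$ and each grid has at most $\log T$ points in $[\delta,1/\delta]$. The indices $k$ of these points are the arm's *levels*. Set
$$
n_k=\lceil Af_T^2/\theta_{k-1}^2\rceil,\qquad L=\lceil\log^2T\rceil .
$$
For large $T$, every level satisfies
$$
\delta^2f_T^2\le b^2f_T^2/\theta_k^2\le n_k<L.\tag{3}
$$
At the finitely many horizons where the rules below are undefined, the arms are pulled in turn.

**Definition 2 (Staircase rule $\pi_0$).** An arm at level $k$ has been pulled $n_k$ times and has index $\bar X_a(n_k)+\theta_k+3\delta$. Each arm starts at its first level. *Advancing* an arm moves it to its next level. An arm advanced from its last level is pulled up to $L$ times in total and becomes *kept*.

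Let $\lambda$ be the largest $\bar X_a(L)$ among kept arms, with $\lambda=-\infty$ if there are none. While some unkept arm has index above $\lambda$, advance the unkept arm with the largest index. Then divide the remaining pulls as evenly as possible among the kept arms. Ties and rounding are resolved by arm label.

For $x\in\mathbb R^K$, let $\mathbf n(x)$ be the allocation of $\pi_0$ when every reward of each arm $a$ equals $x_a$.

### 3.1 Audits

The rule $\pi_0$ stops an arm at the wrong level too often to have exponentially small bias. Audits compensate for these errors.

Write $\bar X(m)=(\bar X_a(m))_{a\in[K]}$. In the Gaussian class, let $\mathcal G_m$ be generated by $\bar X(m)$. In the bounded class, let it be generated by the $K$ empirical distributions of the first $m$ rewards. In both cases, the conditional law of the first $m$ rewards given $\mathcal G_m$ does not depend on the instance. Moreover, for $n\le m$ and $t>0$,
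$$
\mathbb P\big(\pm(\bar X_a(n)-\bar X_a(m))\ge t\mid\mathcal G_m\big)\le e^{-nt^2/2}.\tag{4}
$$
In the Gaussian class, the difference is conditionally $\mathcal N(0,1/n-1/m)$. In the bounded class, (4) is Hoeffding's (1963) inequality for sampling without replacement.

For an allocation $N$, put $\Psi_a(N)=(N_a^{-1/2},N_a^{-1})$ and $\Psi=(\Psi_a)_{a\in[K]}\in[0,1]^{2K}$. A *partner map* assigns to each arm $a$ an arm $a'\ne a$. Given a partner map, a depth $m$ and $j\in\{1,2,3\}$, the allocation $\mathbf n^{a,j}$ gives $j^2m$ pulls to $a$, gives $m$ pulls to each arm other than $a$ and $a'$, and gives the rest to $a'$.

**Lemma 1.** There are $\kappa,C>0$, depending only on $K$, such that the following holds for $m\le\kappa T$. In each $\mathbf n^{a,j}$ the partner has at least $T/2$ pulls. There is a linear map from $r\in(\mathbb R^2)^K$ to numbers $t_{a,j}$ with $\sum_jt_{a,j}=0$ for each $a$,
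$$
\sum_{a,j}t_{a,j}\Psi(\mathbf n^{a,j})=r,\qquad |t_{a,j}|\le Cm\big(\|r_a\|+(m/T)^{3/2}\|r\|\big).\tag{5}
$$

**Definition 3 (Audit).** Let $\pi$ be a rule whose allocation $N^\pi$ depends only on its seed and the first $m$ rewards of each arm. Put $W=\mathbb E[\Psi(N^\pi)\mid\mathcal G_m]$, which is a known function of those rewards. Choose a probability $p$. As functions of $x=\bar X(m)$, choose a target $c(x)\in[0,1]^{2K}$, a partner map and probability weights $w_{a,j}$.

With probability $1-p$, the audited rule runs $\pi$. Otherwise it pulls each arm $m$ times and computes $t$ from Lemma 1 with
$$
r=(1/p-1)\,(c(x)-W).
$$
The audit is *feasible* if $|t_{a,j}|\le w_{a,j}$ for all $a,j$. The rule completes the allocation $\mathbf n^{a,j}$ with probability $w_{a,j}+t_{a,j}$ if the audit is feasible, and with probability $w_{a,j}$ otherwise.

Feasibility is a $\mathcal G_m$-measurable event. On it, the audited allocation satisfies
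$$
\mathbb E[\Psi(N)\mid\mathcal G_m]=(1-p)\,c(x)+p\sum_{a,j}w_{a,j}\Psi(\mathbf n^{a,j}).\tag{6}
$$

We audit twice.

- The rule $\pi_1$ audits $\pi_0$ with $m=L$, $p=1/L$ and $c(x)=\Psi(\mathbf n(x))$. The *leader* is the kept arm of $\mathbf n(x)$ with the smallest label. It is the partner of every other arm, and its own partner is the other arm with the smallest label. The three weights $w_{a,j}$ with $a$ equal to the leader are $1/T$, and the remaining weights are equal. Let $c_1(x)$ be the resulting right side of (6). It depends on $x$ only through $\mathbf n(x)$.
- The rule $\pi_2$ audits $\pi_1$ with $m=M:=\lfloor\kappa T\rfloor$, $p=1/T$, target $c_1$, a fixed partner map and equal weights.

## 4 Main Results

### 4.1 Asymptotically optimal algorithms

**Theorem 1.** In the Gaussian class, let an algorithm satisfy (1) with $A=1$, and fix an arm $a$.

(i) Hold the other means fixed, and let $I$ be a compact interval of values of $\mu_a$ on which $\Delta_a>0$. Then
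$$
\int_I\big(f_T\,\mathbb EZ_{a,T}+1\big)\,d\mu_a\to0,\qquad
\int_I\big(f_T^2\,\mathrm{Bias}_{a,T}+2\Delta_a\big)\,d\mu_a\to0 .
$$

(ii) At every $\mu$ in a dense $G_\delta$ subset of $\{\Delta_a>0\}$, the sequence $f_T\mathbb EZ_{a,T}$ has $-1$ as a limit point, and $f_T^2\mathrm{Bias}_{a,T}$ has $-2\Delta_a$ as a limit point.

These are the constants of Wang, Chen and Lu as $\beta\downarrow1$. No index structure is assumed. In particular, no asymptotically optimal algorithm improves on them throughout an open set of instances.

### 4.2 Any larger regret constant

**Theorem 2.** In either reward class, for every $A>1$, every $\varepsilon_T\to0$ and every choice of grids, $\pi_2$ is stable and has regret factor $A$. At every instance, for every arm and all sufficiently large $T$,
$$
|\mathrm{Bias}_{a,T}|+|\mathbb EZ_{a,T}|\le e^{-\varepsilon_TT}.\tag{7}
$$

Taking $A=\beta$ gives an algorithm whose asymptotic regret is no larger than that of the UCB algorithm in the introduction, at any instance. Its bias is, for example, at most $e^{-T/\log T}$.

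The next result shows that the rate in (7) is optimal. It also shows that the generic set in Theorem 1(ii) can have measure zero.

**Proposition 1.** Consider the Gaussian class.

(i) For every algorithm satisfying (1), every arm $a$ and every $c>0$, there is an instance with $|\mathrm{Bias}_{a,T}|\ge e^{-cT}$ for infinitely many $T$. The same holds for $\mathbb EZ_{a,T}$.

(ii) For every $\varepsilon_T\to0$, some algorithm with regret factor one satisfies (7) for all arms and all large $T$, at Lebesgue-almost every $\mu$.

**Remark 1.** Like the trade-off it improves, Theorem 2 concerns fixed instances. The horizon at which (7) begins to hold depends on the instance. The rule treats gaps much smaller than $\delta_T$ as ties, so its worst-case regret is poor. Its purpose is to establish what is possible, and we do not propose it for practice.

## 5 Implication for statistical inference

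Throughout this section, rewards are Gaussian.

### 5.1 A lower bound at every instance

**Theorem 3.** Let an algorithm have regret factor $A\ge1$. At every instance, every suboptimal arm satisfies
$$
D_{a,T}\ge T^{-\frac9{25}(\sqrt A-1)^2-o(1)}.
$$
If the algorithm is stable, then
$$
D_{a,T}\ge T^{-\frac14(\sqrt A-1)^2-o(1)}.
$$
With or without stability, every optimal arm satisfies $D_{a,T}\ge T^{-A-o(1)}$.

With regret factor one, no suboptimal arm at any instance has a polynomially accurate normal approximation. For a stable algorithm, accuracy $T^{-1/2}$ at a single suboptimal arm of a single instance requires $A\ge(1+\sqrt2)^2\approx5.83$. These statements concern the largest error over critical values, and make no claim about one fixed significance level.

### 5.2 Attaining the exponent

For given grids, define
$$
\gamma(\mu)=\inf\Big\{\frac{A(\theta_j-\Delta_a)^2}{\theta_{j-1}^2}:\ a\in[K],\ \theta_{j-1}\ge\Delta_a\Big\},\tag{8}
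$$
where $(\theta_j)$ is the grid of arm $a$. Since $\sqrt A\,\theta_j/\theta_{j-1}\ge b$, this is positive unless some gap lies on its arm's grid.

**Theorem 4.** Let $A>1$. The rule $\pi_2$ has the following properties.

(i) At every instance and for every arm, $D_{a,T}\le\min\{e^{-\sqrt{\log T}},\,T^{-\gamma(\mu)+o(1)}\}$ for large $T$.

(ii) At every instance and for every optimal arm $i$, tied or not, $D_{i,T}\le T^{-1/2+o(1)}$.

(iii) Given $\mu$ and $\eta>0$, the grids can be chosen so that $\gamma(\mu)\ge(\sqrt A-1)^2/4-\eta$.

The stable exponent in Theorem 3 is therefore sharp at each instance. The grids in (iii) depend on the chosen instance, while Theorem 2 and parts (i) and (ii) continue to hold at all instances.

## 6 Proof

Lemmas 1, 3, 4 and 5 and Proposition 1 are proved in the appendices. In the Gaussian class, with an instance and an arm $a$ fixed, $\mathbb P_h$ denotes the law obtained by replacing $\mu_a$ with $\mu_a+h$.

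### 6.1 Proof of Theorem 1

**Lemma 2.** In either class, every function $g$ on $[T]$ satisfies
$$
\mathbb E[S_a(N_a)g(N_a)]=\mathbb E[S_a(T)g(N_a)].\tag{9}
$$
In the Gaussian class, this equals $\partial_{\mu_a}\mathbb Eg(N_a)$, and
$$
\Lambda(s):=\mathbb E\,e^{sZ_{a,T}-s^2/2}=\sum_{n=1}^T\mathbb P_{s/\sqrt n}(N_a=n).\tag{10}
$$

*Proof.* The event $\{N_a=n\}$ is determined by the seed, the other arms' rewards and the first $n$ rewards of arm $a$. It is therefore independent of $S_a(T)-S_a(n)$, which gives (9). In the Gaussian class, changing measure gives
$$
\mathbb E_hg(N_a)=\mathbb E\big[g(N_a)e^{hS_a(T)-Th^2/2}\big],\qquad
\mathbb P_h(N_a=n)=\mathbb E\big[\mathbf 1\{N_a=n\}e^{hS_a(n)-nh^2/2}\big].\tag{11}
$$
Differentiating the first identity at $h=0$ gives the derivative formula. Putting $h=s/\sqrt n$ in the second and summing gives (10). ∎

The next lemma is a quantitative form of the Lai–Robbins argument.

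**Lemma 3.** In the Gaussian class, assume (1) and $\Delta_a>0$. For $0<r<1/\Delta_a$, there is $c>0$ such that $\mathbb P(\sqrt{N_a}\le rf_T)\le T^{-c}$ for large $T$. For $q\in\{1,2\}$, all limit points of $f_T^q\,\mathbb EN_a^{-q/2}$ lie in $[(\Delta_a/\sqrt A)^q,\Delta_a^q]$.

*Proof of Theorem 1.* By Lemma 2, $\mathbb EZ_{a,T}$ and $\mathrm{Bias}_{a,T}$ are the $\mu_a$-derivatives of $\mathbb EN_a^{-1/2}$ and $\mathbb EN_a^{-1}$. By Lemma 3, $f_T^q\mathbb EN_a^{-q/2}\to\Delta_a^q$ at both ends of $I$. Since $\partial_{\mu_a}\Delta_a=-1$, part (i) follows.

Let $F_T(\mu)$ be either integrand in (i). It is continuous on $\{\Delta_a>0\}$, so
$$
U_j=\bigcup_{T\ge j}\{\mu:\Delta_a>0,\ |F_T(\mu)|<1/j\}
$$
is open. By (i) and the mean value theorem for integrals, $U_j$ meets every segment in the $\mu_a$-direction, so it is dense. By Baire's theorem, the intersection over all $j$ and both integrands is a dense $G_\delta$ set. This proves (ii). ∎

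### 6.2 Proof of Theorem 2

**Lemma 4.** Run $\pi_0$ and put $x=\bar X(L)$. The following bounds hold on $\{\|x-\mu\|\le\delta\}$ for large $T$, with deterministic error terms.

(i) Fix $d>0$. Uniformly over instances and arms with $\Delta_a\ge d$, arm $a$ is not kept in $\mathbf n(x)$, and
$$
\mathbb E[N_a\mid\mathcal G_L]\le\frac{Af_T^2}{\min\{\Delta_a-6\delta,1/\delta\}^2}+2 .
$$

(ii) At a fixed instance, $\mathbf n(\cdot)$ is constant on the ball of radius $\delta$ about $\mu$, and its kept set there is $\mathcal O$. Moreover,
$$
\mathbb P(\text{kept set}\ne\mathcal O\mid\mathcal G_L)\le T^{-b^2+o(1)},
$$
$$
\mathbb P(N\ne\mathbf n(\mu)\mid\mathcal G_L)\le\eta_T:=\min\{K(\log T)T^{-\delta^4},\ T^{-\gamma(\mu)+o(1)}\}.
$$

*Proof of Theorem 2.* Both classes are $1$-sub-Gaussian. Hence, uniformly over instances,
$$
\mathbb P(\|x-\mu\|>\delta)\le2Ke^{-L\delta^2/2}=T^{-\omega(1)}.
$$

**Regret and stability.** Let $\Delta_a\ge d$ and $\|x-\mu\|\le\delta$. By Lemma 4(i), arm $a$ is not the leader. In the first audit, it can receive more than $9L$ pulls only through the three allocations indexed by the leader, whose total probability is $3/T$. This audit therefore adds $O(1)$ expected pulls. The second audit adds at most one. Under $\pi_2$,
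$$
\mathbb EN_a\le\frac{Af_T^2}{\min\{\Delta_a-6\delta,1/\delta\}^2}+O(1)\tag{12}
$$
uniformly over $\Delta_a\ge d$. This gives (1) and (2). Stability holds because $\mathbb P(N=\mathbf n(\mu))\to1$.

**The first audit is feasible.** Fix the instance and suppose $\|x-\mu\|\le\delta$. Lemma 4(ii) gives $\|r\|\le L\eta_T$.

Let $i\in\mathcal O$. When the kept set of $\pi_0$ is $\mathcal O$, both $N_i$ and $\mathbf n_i(\mu)$ are within $KL$ of $T/|\mathcal O|$. Their values of $\Psi_i$ then differ by $O(LT^{-3/2})$. Thus
$$
\|r_i\|\le L\big(T^{-b^2+o(1)}+O(LT^{-3/2})\big).
$$
Since $b>1$, (5) yields
$$
|t_{a,j}|=O(L^2\eta_T)=o(1)\ \text{ for all }a,\qquad |t_{i,j}|=o(1/T)\ \text{ for }i\in\mathcal O.\tag{13}
$$
The leader is optimal, and the weights of the other arms are bounded away from zero. The audit is therefore feasible. By (6),
$$
\mathbb E[\Psi(N^{\pi_1})\mid\mathcal G_L]=c_1(\mu)\quad\text{on }\{\|x-\mu\|\le\delta\}.\tag{14}
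$$

**The second audit is feasible.** Put $y=\bar X(M)$ and suppose $\|y-\mu\|\le\delta/2$. Then $c_1(y)=c_1(\mu)$.

The field $\mathcal G_M$ is contained in the field generated by $\mathcal G_L$ and the rewards after the first $L$ on each arm. Those later rewards are independent of $(N^{\pi_1},\mathcal G_L)$. Hence the second audit has
$$
W=\mathbb E\big[\mathbb E[\Psi(N^{\pi_1})\mid\mathcal G_L]\,\big|\,\mathcal G_M\big].
$$
By (14) and (4),
$$
\|W-c_1(y)\|\le\mathbb P(\|x-y\|>\delta/2\mid\mathcal G_M)\le2Ke^{-L\delta^2/8}=T^{-\omega(1)}.
$$
Passing to $r$ and then to $t$ costs a factor $O(T^2)$. So $t=T^{-\omega(1)}$, and this audit is feasible too. By (6), $\mathbb E[\Psi(N^{\pi_2})\mid\mathcal G_M]$ is exactly constant on $\{\|y-\mu\|\le\delta/2\}$.

**Bias.** Let $g(n)$ be $n^{-1}$ or $n^{-1/2}$. Let $g_0\in[0,1]$ be the value of $\mathbb E[g(N_a)\mid\mathcal G_M]$ on the event just considered. The allocation of $\pi_2$ is independent of the rewards after the first $M$. Therefore (9) gives
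$$
\mathbb E[S_a(N_a)g(N_a)]=\mathbb E\big[S_a(M)\big(\mathbb E[g(N_a)\mid\mathcal G_M]-g_0\big)\big].
$$
By Cauchy–Schwarz, its absolute value is at most
$$
\sqrt M\,\mathbb P(\|y-\mu\|>\delta/2)^{1/2}\le\sqrt{2KM}\,e^{-M\delta^2/16}.
$$
The choice of $\delta$ ensures $M\delta^2/(\varepsilon_TT+\log T)\to\infty$, which proves (7). ∎

### 6.3 Proof of Theorem 3

Fix an instance and an arm $a$. Write $\Delta=\Delta_a$, $\rho=\sqrt{N_a}/f_T$ and $\ell_T=\mathbb E\log\rho$. Polynomial accuracy of the normal approximation controls the function $\Lambda$ of (10) on an interval whose length is of order $f_T$.

**Lemma 5.** Suppose $D_{a,T}\le T^{-\gamma}$ along a sequence of horizons, and let $0<u<\sqrt\gamma$. There is $c>0$ such that, for large $T$ in that sequence,
$$
|\Lambda(s)-1|\le|s|T^{-c}\qquad\text{for all }|s|\le uf_T .
$$

The next identity converts this into information about other instances.

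**Lemma 6.** For every algorithm, every $v>0$ and either sign,
$$
J_\pm(v):=\int_0^\infty\big[\mathbb P_{\pm h}(h\rho<v)-\mathbf 1\{h<1\}\big]\frac{dh}h
=\log v-\ell_T+\int_0^{vf_T}\frac{\Lambda(\pm s)-1}{s}\,ds .
$$

*Proof.* By (10), the last integral is
$$
\sum_{n=1}^T\int_0^{vf_T}\big[\mathbb P_{\pm s/\sqrt n}(N_a=n)-\mathbb P_0(N_a=n)\big]\frac{ds}s .
$$
Each term converges, since (11) is smooth in $h$. Substituting $s=h\sqrt n$ and summing gives
$$
\int_0^\infty\big[\mathbb P_{\pm h}(h\rho<v)-\mathbb P_0(h\rho<v)\big]\frac{dh}h .
$$
Finally, $\int_0^\infty[\mathbb P_0(h<v/\rho)-\mathbf 1\{h<1\}]\,dh/h=\log v-\ell_T$. ∎

*Proof of Theorem 3.* Suppose $D_{a,T}\le T^{-\gamma}$ for some $\gamma>0$ along a sequence of horizons, and take all limits along it. For $0<u<\sqrt\gamma$, Lemmas 5 and 6 give
$$
J_\pm(v)=\log v-\ell_T+o(1)\qquad\text{uniformly in }0<v\le u.\tag{15}
$$
First let $\Delta>0$, and fix $0<u<\min\{\sqrt\gamma,\sqrt A\}$.

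**Raising the mean bounds $\ell_T$ from below.** Put $h_+=u\Delta/(1+u)$. We claim that
$$
\int_{h_+}^\infty\mathbb P_h(h\rho<u)\,\frac{dh}h\to0 .
$$
For $h_+<h<\Delta$, we have $u/h<1/(\Delta-h)$, so the probability tends to zero by Lemma 3. For $h>\Delta$, the arm is uniquely optimal, so it tends to zero by (1). Bounded convergence handles $[h_+,2\Delta]$.

For $h\ge2\Delta$ and large $T$, the probability is at most $\mathbb P_h(N_a\le T/2)$. By (2) applied to the other arms, this is $O(\log T/T)$ uniformly in $h$. The probability vanishes for $h\ge uf_T$, since $N_a\ge1$. This proves the claim.

Hence $J_+(u)\le\log h_++o(1)$, and (15) gives
$$
\liminf\ell_T\ge\log\frac{1+u}\Delta .\tag{16}
$$

**Lowering the mean bounds $\ell_T$ from above.** By (2), $\sup_{h\ge0}\mathbb E_{-h}\rho^2\le C$ for large $T$. By Markov's inequality, the integrand of $J_-(u)$, including the factor $1/h$, is at least $-Chu^{-2}\mathbf 1\{h<1\}$. Fatou's lemma therefore applies.

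Suppose the algorithm is stable. Stability and (1) give $\rho\le\sqrt A/(\Delta+h)+o_{\mathbb P}(1)$ under $\mathbb P_{-h}$. Thus $\mathbb P_{-h}(h\rho<u)\to1$ for every $h<h_-:=u\Delta/(\sqrt A-u)$. It follows that $\liminf J_-(u)\ge\log h_-$, and
$$
\limsup\ell_T\le\log\frac{\sqrt A-u}\Delta .
$$
Comparing with (16) gives $u\le(\sqrt A-1)/2$. As $u<\min\{\sqrt\gamma,\sqrt A\}$ was arbitrary, $\sqrt\gamma\le(\sqrt A-1)/2$.

**Removing stability.** Let $Y$ be an auxiliary variable with density $2v/u^2$ on $(0,u)$. Then $\mathbb P(Y>z)=(1-z^2/u^2)_+$ for $z\ge0$, which is convex and nonincreasing in $z^2$. By Fubini and Jensen,
$$
\mathbb E_YJ_-(Y)\ge\int_0^\infty\Big[\Big(1-\frac{h^2\,\mathbb E_{-h}\rho^2}{u^2}\Big)_+-\mathbf 1\{h<1\}\Big]\frac{dh}h .
$$
Fatou's lemma applies with the same lower bound as before. Using (1),
$$
\liminf\mathbb E_YJ_-(Y)\ge\int_0^\infty\Big[\mathbb P\Big(Y>\frac{h\sqrt A}{\Delta+h}\Big)-\mathbf 1\{h<1\}\Big]\frac{dh}h
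=\mathbb E\log\frac{Y\Delta}{\sqrt A-Y}.
$$
By (15), concavity of the logarithm and $\mathbb EY=2u/3$,
$$
\limsup\ell_T\le\mathbb E\log\frac{\sqrt A-Y}\Delta\le\log\frac{\sqrt A-2u/3}\Delta .
$$
Now (16) gives $u\le\frac35(\sqrt A-1)$, and hence $\sqrt\gamma\le\frac35(\sqrt A-1)$.

**Optimal arms.** Let $\Delta=0$ and suppose $\gamma>A$. Take $u\in(\sqrt A,\sqrt\gamma)$. By (15),
$$
\int_0^\infty\mathbb P_{-h}\big(\tfrac12\le h\rho<u\big)\frac{dh}h=J_-(u)-J_-(\tfrac12)\to\log(2u).
$$
For large $h$, the arm has gap $h-h_0$ under $\mathbb P_{-h}$, for a fixed $h_0\ge0$. Lemma 3, (1) and Markov's inequality show that the probability has lower limit at least $1-Ah^2/(u^2(h-h_0)^2)$. This is bounded away from zero for large $h$. By Fatou's lemma the integral tends to infinity, a contradiction.

In each case, any $\gamma$ above the stated exponent satisfies $D_{a,T}>T^{-\gamma}$ for all large $T$. ∎

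### 6.4 Proof of Theorem 4

Define a non-adaptive allocation $N^\circ$ using the same audit coins as $\pi_2$. If no audit occurs, let $N^\circ=\mathbf n(\mu)$. If an audit occurs, draw $N^\circ$ from that audit's weights $w$, with the weights and partner map evaluated at $\mu$.

When $\|x-\mu\|\le\delta$ in the first audit, and always in the second, the draws for $N$ and $N^\circ$ range over the same allocations $\mathbf n^{a,j}$. Since $\sum_jt_{a,j}=0$, we can couple them, given the rewards, to use the same $a$ and to agree on $j$ with maximal probability. The conditional law of $N^\circ$ does not depend on the rewards. Hence each $S_a(N_a^\circ)/\sqrt{N_a^\circ}$ is exactly standard normal.

**Part (i).** Lemma 4(ii), (13) and the bound on $t$ in the second audit give
$$
D_{a,T}\le\mathbb P(N\ne N^\circ)=O(L^2\eta_T)+T^{-\omega(1)}.
$$
Since $\delta\ge1/\log\log T$, both claimed bounds follow.

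**Part (ii).** Fix $i\in\mathcal O$. Outside an event of probability $O(1/T)$, either $N_i=N_i^\circ$, or else $N_i^\circ\ge T/(2K)$ and $|N_i-N_i^\circ|\le8KL$. To see this, consider the three branches.

- Without an audit, the kept set is $\mathcal O$ with probability $1-o(1/T)$.
- In the first audit, the draws differ with $a\in\mathcal O$ with probability $o(1/T)$, by (13). If $a\notin\mathcal O$, changing $j$ affects only $a$ and the leader. The leader's count changes by at most $8L$ and is at least $T/2$.
- The second audit has probability $1/T$.

Because $N^\circ$ is independent of the rewards, Gaussian tail bounds show that, with probability $1-O(1/T)$,
$$
|S_i(N_i^\circ)|\le\sqrt T\log T,\qquad\max_{|n-N_i^\circ|\le8KL}|S_i(n)-S_i(N_i^\circ)|\le\sqrt L\log T .
$$
With probability $1-O(1/T)$, then, $Z_{i,T}$ is within $T^{-1/2+o(1)}$ of a standard normal variable. The normal density is bounded, so (ii) follows.

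**Part (iii).** Take $1<q<\sqrt A$. Let all ratios $\theta_{j-1}/\theta_j$ equal $q$, except for one cell in the grid of each suboptimal arm. Center that cell at the gap by setting
$$
\theta_{k-1}=\frac{2\sqrt A\,\Delta_a}{\sqrt A+q},\qquad\theta_k=\frac{2q\,\Delta_a}{\sqrt A+q}.
$$
These are grids, with $b\ge\min\{q,\sqrt A/q\}>1$.

Consider the square roots of the terms in (8). For an optimal arm, they equal $\sqrt A/q$. For a suboptimal arm, the term $j=k$ gives $(\sqrt A-q)/2$, and each $j<k$ gives
$$
\frac{\sqrt A}q\Big(1-\frac{\Delta_a}{\theta_j}\Big)\ge\frac{\sqrt A-q}{2q}.
$$
Thus $\gamma(\mu)\ge(\sqrt A-q)^2/(4q^2)$. Taking $q$ close to one proves (iii). ∎

## 7 Concluding Remarks

At fixed instances, the regret constant affects bias and normal approximation very differently. The $1/\sqrt{\log T}$ bias is generically forced at the Lai–Robbins constant, and any constant-factor slack reduces it to $e^{-o(T)}$. The normal approximation error remains at best polynomial. For stable algorithms at suboptimal arms, its optimal exponent is $(\sqrt A-1)^2/4$.

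We have not determined the exponent for general algorithms, where the coefficient lies between $1/4$ and $9/25$. The exact exponent at optimal arms is also open. So is the question of whether Theorem 2 can be achieved without knowing the horizon.

## A Proofs of Lemmas 1 and 4

*Proof of Lemma 1.* If $\kappa\le1/(2K+14)$, each partner receives at least $T-(K+7)m\ge T/2$ pulls.

Rescale $\Psi_a$ to $(\sqrt{m/N_a},\,m/N_a)$. The correspondingly rescaled vector $\tilde r$ satisfies $\|\tilde r_a\|\le m\|r_a\|$. Let $t_a\in\mathbb R^3$ have sum zero, and consider the rescaled vector $\sum_jt_{a,j}\Psi(\mathbf n^{a,j})$.

Its $a$-block is $Bt_a=(\sum_jt_{a,j}/j,\ \sum_jt_{a,j}/j^2)$. The map $B$ is invertible on the sum-zero plane, by the Vandermonde determinant at $1,\frac12,\frac13$. Its $a'$-block has norm $O((m/T)^{3/2})\|t_a\|$, because the three partner counts are at least $T/2$ and differ by at most $8m$. All other blocks vanish.

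The system is therefore $(\mathbf B+E)t=\tilde r$, where $\mathbf B$ is block diagonal with blocks $B$ and $\|E\|=O((m/T)^{3/2})$. For small $\kappa$, it has a unique solution, and $\|t\|=O(\|\tilde r\|)$. The identity $t_a=B^{-1}(\tilde r_a-(Et)_a)$ gives (5). ∎

*Proof of Lemma 4.* Put $x^*=\max_ax_a$ and $\xi_{a,k}=\bar X_a(n_k)-x_a$. Let $I_{a,k}$ be the index arm $a$ would have at level $k$. Since $|x^*-x_a-\Delta_a|\le2\delta$,
$$
\delta\le I_{a,k}-x^*-(\xi_{a,k}+\theta_k-\Delta_a)\le5\delta.\tag{17}
$$
We use two facts about the rule.

- (F1) No arm ends at a level where its index exceeds $x^*$. This holds because $\lambda\le x^*$ throughout.
- (F2) If an arm $i$ with $x_i=x^*$ has all its indices above $x^*$, then no arm is advanced from a level where its index is at most $x^*$. Indeed, either $i$ is unkept and has a larger index, or $i$ is kept and $\lambda=x^*$.

**Part (i).** Choose $i$ with $x_i=x^*$. The hypothesis of (F2) fails only if $\xi_{i,k}<-\theta_k$ at some level. By (3) and (4), this has conditional probability at most $(\log T)T^{-b^2}=o(1/T)$.

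The last level of arm $a$ has $\theta\le\sqrt A\,\delta$. For large $T$ there is therefore a first level $k$ with $\theta_k\le\Delta_a-6\delta$, and it satisfies $\theta_{k-1}\ge\min\{\Delta_a-6\delta,1/\delta\}$.

Suppose the hypothesis of (F2) holds. By (17), passing level $k$ requires $\xi_{a,k}>\delta$. This has conditional probability at most $T^{-\delta^4}=o(1/L)$. Being kept requires $\xi>d/2$ at the last level, where the sample size is at least $f_T^2/(A\delta^2)$. This has conditional probability $T^{-\omega(1)}$.

An unkept arm has fewer than $L$ pulls, so $\mathbb E[N_a\mid\mathcal G_L]\le n_k+o(1)$, uniformly as stated. The same argument with $\xi=0$ shows that $a$ is not kept in $\mathbf n(x)$.

**Part (ii).** For large $T$, only optimal arms attain $x^*$. Also, for each suboptimal arm, the index $k(a)$ defined by $\theta_{k(a)}<\Delta_a\le\theta_{k(a)-1}$ is a level. Consider the conditions
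$$
\xi_{a,j}>-(\theta_j-\Delta_a+\delta)\quad\text{for every arm and every level with }\theta_j\ge\Delta_a,
$$
$$
\xi_{a,k(a)}\le\Delta_a-\theta_{k(a)}-5\delta\quad\text{for every suboptimal arm.}
$$
By (17), (F1) and (F2), they imply that all optimal arms are kept and that each suboptimal arm ends at level $k(a)$. For large $T$ they hold when $\xi=0$, for any vector $x$ within $\delta$ of $\mu$. The resulting allocation is thus $\mathbf n(x)=\mathbf n(\mu)$.

There are at most $K\log T$ conditions. Each has a margin that is at least $\delta$ and at least $(1-o(1))|\theta_j-\Delta_a|$, uniformly over the conditions. Applying (4), first with $n_j\ge\delta^2f_T^2$ and then with $n_j\ge Af_T^2/\theta_{j-1}^2$, gives the two bounds in $\eta_T$.

The conditions for optimal arms fail with conditional probability at most $K(\log T)T^{-b^2}$. When they hold, all optimal arms are kept and (F2) applies. As in part (i), keeping a suboptimal arm then requires an event of conditional probability $T^{-\omega(1)}$. This proves the bound for the kept set. ∎

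## B Proofs of Lemmas 3 and 5

*Proof of Lemma 3.* Choose $h>\Delta_a$ and $\epsilon>0$ with $(rh)^2+2\epsilon<1$, and put $n=\lfloor r^2f_T^2\rfloor$. Arm $a$ is uniquely optimal under $\mathbb P_h$. By (1) and Markov's inequality, $\mathbb P_h(N_a\le n)=O(\log T/T)$.

This event involves only the first $n$ rewards of arm $a$. On $\{S_a(n)\ge-\epsilon f_T\sqrt n\}$, their likelihood ratio satisfies
$$
\frac{d\mathbb P_0}{d\mathbb P_h}=e^{-hS_a(n)+nh^2/2}\le T^{2\epsilon+(rh)^2}.
$$
Therefore
$$
\mathbb P_0(N_a\le n)\le T^{-\epsilon^2}+T^{2\epsilon+(rh)^2-1+o(1)},
$$
which is the first claim.

It follows that $f_T^q\mathbb EN_a^{-q/2}\le r^{-q}+f_T^qT^{-c}$. Letting $T\to\infty$ and then $r\uparrow1/\Delta_a$ gives the upper limit. The lower limit follows from (1) and Jensen's inequality, $\mathbb EN_a^{-q/2}\ge(\mathbb EN_a)^{-q/2}$. ∎

*Proof of Lemma 5.* Put $\omega=1-u/\sqrt\gamma$, $\epsilon=\omega^2/2$ and $z_0=\sqrt\gamma f_T$. Let $R(z)=\mathbb P(Z_{a,T}\le z)-\Phi(z)$.

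Split $[T]$ into $O(\log T)$ blocks of ratio $1+\epsilon$. On each block, the Gaussian maximal inequality bounds the probability that $|S_a(n)|\ge|z|\sqrt n$ for some $n$ by $2e^{-z^2/(2(1+\epsilon))}$. Together with the hypothesis, this gives
$$
|R(z)|\le\min\big\{e^{-z_0^2/2},\ C(\log T)e^{-(1-\epsilon)z^2/2}\big\}.
$$
Integration by parts gives
$$
\Lambda(s)-1=-s\int_{\mathbb R}e^{sz-s^2/2}R(z)\,dz .
$$
Let $|s|\le uf_T=(1-\omega)z_0$. For $|z|\le z_0$, the integrand has absolute value at most $e^{-(z_0-|s|)^2/2}\le e^{-\omega^2z_0^2/2}$. For $|z|>z_0$, it has absolute value at most
$$
C(\log T)\,e^{-(|z|-|s|)^2/2+\epsilon z^2/2}\le C(\log T)\,e^{-\omega^2z^2/4}.
$$
Both ranges contribute at most a negative power of $T$. ∎

## C Proof of Proposition 1

**Part (i).** We use the following consequence of Cartan's minimum modulus estimate (Levin, 1996, Lecture 11). There is an absolute constant $H$ such that, if $F$ is entire, $F(0)=1$ and $r>0$, then
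$$
|F(x)|\ge\Big(\max_{|z|\le6r}|F(z)|\Big)^{-H}
$$
on a subset of $[-r,r]$ of length at least $r$.

Fix the other means and $q\in\{1,2\}$. Let $V_T(x)=\mathbb EN_a^{-q/2}$ when $\mu_a=x$. By Lemma 2, $V_T'$ is the bias in question. By (11), $V_T$ extends to an entire function with $|V_T(x+iy)|\le e^{Ty^2/2}$.

By Lemma 3, the values of $V_T$ at gaps $1$ and $2\sqrt A$ differ by at least $(1-o(1))f_T^{-q}$. Some point $x_T$ between them thus has $|V_T'(x_T)|\ge c_0/\log T$, for a constant $c_0>0$.

Choose $r>0$ with $26Hr^2\le c$. Cauchy's estimate gives $|V_T'|\le r^{-1}e^{25r^2T}$ on the disc $|z-x_T|\le6r$. Apply Cartan's estimate to $V_T'(x_T+\cdot)/V_T'(x_T)$. For all large $T$, we obtain $|V_T'|\ge e^{-cT}$ on a set of length at least $r$ inside a fixed bounded interval. By the reverse Fatou lemma, the points lying in infinitely many of these sets have measure at least $r$.

**Part (ii).** Let $\pi^{(k)}$ be the algorithm of Theorem 2 with $A=1+1/k$. Choose strictly increasing integers $T_k$ so large that the following hold under $\pi^{(k)}$.

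- For $T\ge T_k$, we have $\mathbb EN_a\le(1+2/k)f_T^2/\min\{\Delta_a,k\}^2$ at all instances and arms with $\Delta_a\ge1/k$. This is possible by the uniformity in (12).
- The set of $\mu$ at which (7) fails for some arm and some $T\ge T_k$ has standard Gaussian measure at most $2^{-k}$. This is possible because these sets decrease to the empty set as $T_k$ grows.

Use $\pi^{(k)}$ when $T_k\le T<T_{k+1}$. The first property gives (1) with $A=1$, and it gives (2). The second property and the Borel–Cantelli lemma give (7) for all large $T$ at almost every $\mu$. ∎
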